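# On recovering infinitely many missing values under mild spectrum degeneracy at isolated points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies error-free recovery of square-summable sequences without probabilistic assumptions. It is known that a block of $M$ missing values is recoverable if the Z-transform vanishes, at an arbitrarily mild rate, at $M$ periodically located points. We pass to infinite sets of missing values without increasing the rate. Let $\psi$ be a sufficiently regular sublinear function, for example $\psi(R)=R^\beta$ with $0<\beta<1$. For each admissible rate, we prove the existence of one convergent sequence of degeneracy points that allows recovery, uniformly in time, on every set with $O(\psi(R))$ elements in each window of length $R$. These points can be covered by $O(\psi(R)\log^9R)$ arcs of length $1/R$. Conversely, if $O(\psi(R)/\log^5R)$ such arcs cover the degeneracy set for all $R$, then any fixed power rate fails for some such missing set. Thus, for power rates and $\psi(R)=R^\beta$, the least possible upper box dimension of the degeneracy set is exactly $\beta$. The points are found by random selection, not by a closed formula.

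**Key words:** data recovery, spectrum degeneracy, Z-transform, sparse sets, box dimension, robustness.

## I. Introduction

Whether lost samples of a discrete time signal can be restored exactly depends on the zeros of its spectrum. For a stationary Gaussian sequence with spectral density $\phi$, Kolmogorov [1] proved that one value is determined by the others if and only if
$$\int_{-\pi}^{\pi}\phi(\omega)^{-1}d\omega=+\infty. \tag{1}$$
See [2] for recent extensions.

In the pathwise setting, assumptions are imposed on the Z-transform $X$ of a single sequence. If $X$ vanishes on an arc, infinitely many samples can be restored [3], [4]. Dokuchaev [5, Theorem 1] showed that much less is needed for a block of $M$ samples. It suffices that $X$ vanishes at $M$ equally spaced points, in the sense that $|X|$ is integrable against a weight with non-integrable singularities there. Any positive power of the distance to these points is a sufficient rate. The related papers [6], [7] treat finite missing sets using one zero whose order grows with the number of missing values.

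Similar questions arise for weighted exponential systems. Finite sets of deleted frequencies are treated by Yoon and Heil [8] and by Arefev and Semenov [9]. For infinite sets, theorems going back to Mandelbrojt [10] use a zero of infinite order. For instance, [9], building on work of Belov, handles Hadamard lacunary sets under decay like $\exp(-c\log^2|\omega|)$ and shows that this scale is sharp. In another direction, Kahane [11] studied lacunary series on compact sets without interior.

The present paper keeps the two features of [5], namely isolated degeneracy points and an arbitrarily mild rate at each of them, and allows the missing set to be infinite. Given a rate and a sufficiently regular sublinear function $\psi$, Theorem 1 provides one class of sequences that is recoverable on *every* set with $O(\psi(R))$ elements per window of length $R$. No lacunarity or arithmetic structure is required. The degeneracy points are no longer periodic: they form a convergent sequence, and $O(\psi(R)\log^9R)$ of them can be distinguished at resolution $1/R$.

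Theorem 2 shows that, for power rates, this count is optimal up to a power of the logarithm. The rule of one degeneracy point per missing value found in [5] therefore persists at all scales, up to logarithms. Theorem 2 is also a pathwise necessary condition, a type of result asked for in [5, Section VII]. We are not aware of an earlier result that gives either such a universal class or this threshold.

## II. Definitions and background

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $dm=d\omega/2\pi$. For $x\in\ell_2$, we write the Z-transform $X=\mathcal Zx$ as a function of the frequency:
$$X(\omega)=\sum_{t\in\mathbb Z}x(t)e^{-i\omega t},\qquad x(t)=\int X(\omega)e^{i\omega t}dm .$$
Convolution of sequences is denoted by $\circ$, and convolution of functions or measures by $*$. The unit sequence at $0$ is $\delta_0$. Logarithms are to base 2.

For $T\subset\mathbb Z$ and $R\ge2$, let
$$n_T(R)=\sup_{a\in\mathbb R}|T\cap[a,a+R]|.$$
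For $E\subset\mathbb T$, let $N_E(R)$ be the least number of closed arcs of length $1/R$ covering $E$. The upper box dimension of $E$ is $\limsup_{R\to\infty}\log N_E(R)/\log R$.

A *gauge* is a non-decreasing function $\psi:[2,\infty)\to[1,\infty)$ such that $\psi(R)R^{-1}\log^2R$ is non-increasing for large $R$. Examples are $\log R$ and $R^\beta$ with $0\le\beta<1$. The letter $C$ denotes constants that depend at most on $\psi$. For $R'\ge R\ge2$, the definition gives
$$\frac{\psi(R')}{R'}\le C\frac{\psi(R)}R,\qquad \sum_{k\ge0}2^{-k}\psi(2^kR)\le C\psi(R)\log R. \tag{2}$$
A set $T$ is *$(\psi,K)$-sparse* if $n_T(R)\le K\psi(R)$ for all $R\ge2$. It is *$\psi$-sparse* if this holds for some $K$.

### The recovery problem

The values $\{x(t)\}_{t\in T}$ are missing and all other values are observed. We use estimates
$$\widehat x(t)=\sum_{s\notin T}h(t-s)x(s),\qquad t\in T. \tag{3}$$
The kernel $h\in\ell_2$ may depend on $t$, since the pattern of missing values around $t$ does. Kernels may be complex; for real inputs one can take their real parts.

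**Definition 1.** A class $\mathcal Y\subset\ell_2$ is *recoverable on $T$* if there are kernels $h_{j,t}$, independent of $x$, whose estimates (3) satisfy
$$\sup_{t\in T}|x(t)-\widehat x_j(t)|\to0\quad\text{as } j\to\infty\qquad\text{for all }x\in\mathcal Y.$$
It is *uniformly recoverable on $T$* if this convergence can be made uniform over $\mathcal Y$.

### Known results used in the proofs

**(A)** (Beurling, Kahane; see [4].) If $L\subset\mathbb Z$ and $n_L(R)=o(R)$, then for each interval $I$ there is $c>0$ such that
$$\int_I\Big|\sum_{u\in L}c_ue^{iu\omega}\Big|^2d\omega\ge c\sum|c_u|^2$$
for all finite sums.

**(B)** (Haviv and Regev [12, Theorem 4.1].) Let $N$ be sufficiently large, let $\varepsilon,\eta>0$ be sufficiently small, and let $\mathbf M$ be an $N\times N$ matrix with entries of modulus at most 1. There is a multiset $D$ of
$$O\big(\varepsilon^{-1}\eta^{-1}\log^2(1/\varepsilon)\log^2(1/\eta)\log N\big)$$
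row indices such that, for all $z\in\mathbb C^N$,
$$\Big|\operatorname*{avg}_{n\in D}|(\mathbf Mz)_n|^2-\operatorname*{avg}_{n\le N}|(\mathbf Mz)_n|^2\Big|\le\varepsilon\operatorname*{avg}_{n\le N}|(\mathbf Mz)_n|^2+\eta\|z\|_1^2 .$$

**(C)** (Matrix Bernstein inequality [13, Theorem 1.4].) Let $Y_n$ be finitely many independent centred Hermitian $d\times d$ matrices with $\|Y_n\|\le L$ and $\|\sum\mathbb EY_n^2\|\le v$. Then, for $s>0$,
$$\mathbb P\Big(\Big\|\sum Y_n\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2/2}{v+Ls/3}\Big).$$

## III. The main results

### Classes of degenerate processes

A *rate function* is a continuous function $W$ on $\mathbb T\setminus\{0\}$ with $\inf W>0$ and $\int W\,dm=+\infty$. We put $W(0)=+\infty$. Given a finite or countable set $E=\{\omega_k\}$ and numbers $p_k>0$ with $\sum p_k=1$, let
$$w(\omega)=\sum_kp_kW(\omega-\omega_k),\qquad \|x\|_w=\|x\|_{\ell_2}+\int w|X|\,dm. \tag{4}$$
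Let $\mathcal X(w)$ be the class of all $x\in\ell_2$ with $\|x\|_w<\infty$.

**Example 1.** The class in [5] is defined by a weight $W_0(e^{iM\omega})$, where $W_0$ is singular at $-1$. It equals $\mathcal X(w)$ for $\omega_k=(2k-1)\pi/M$ and $p_k=1/M$, $k=1,\dots,M$. Here $W(\theta)=W_0(-e^{iM\theta})$ for $|\theta|\le\pi/M$, and $W=W_0(1)$ elsewhere.

**Example 2.** For $E\subset\mathbb T$ and $\alpha>0$, let $\mathcal X_\alpha(E)$ consist of all $x$ with
$$|X(\omega)|\le{\rm const}\cdot\operatorname{dist}(\omega,E)^\alpha\quad\text{a.e.}$$
If $E=\{\omega_k\}$ and $W(\theta)=1/|\theta|$ for $|\theta|\le\pi$, then $\mathcal X_\alpha(E)\subset\mathcal X(w)$ for every $\alpha>0$. Indeed, $|X(\omega_k+\theta)|\le{\rm const}\,|\theta|^\alpha$ for all $k$.

### Kernels and recoverability

Let $\mu$ be a probability measure on $\mathbb T$, let $g$ be a trigonometric polynomial, and let $V\ge0$ be continuous with $\Lambda=\int V\,dm>0$. Define
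$$G(\omega)=\frac1\Lambda\int g(\xi)V(\omega-\xi)\,d\mu(\xi),\qquad h=\mathcal Z^{-1}(1-G). \tag{5}$$

**Lemma 1.** *Let $t\in T$ and $S=t-T$. For $x\in\ell_2$, the estimate (3) with the kernel (5) satisfies*
$$|x(t)-\widehat x(t)|\le\frac{\|g\|_\infty}{\Lambda}\int(\mu*V)|X|\,dm+\|h\|_{\ell_2(S)}\|x\|_{\ell_2}. \tag{6}$$
*Moreover, for all $u\in\mathbb Z$,*
$$|h(u)|\le\Big|\delta_0(u)-\int g(\xi)e^{iu\xi}d\mu(\xi)\Big|. \tag{7}$$

This lemma covers the setting of [5]. In Example 1, take $\mu$ uniform on the $M$ points, $g=1$, and $V\le W$ supported in $[-\varepsilon,\varepsilon]$. Then $h(u)=0$ for $|u|<M$. On any block of $M$ missing values the error is at most
$$\Lambda^{-1}\int_{\operatorname{dist}(\omega,E)\le\varepsilon}w|X|\,dm,$$
and $\Lambda$ can be arbitrarily large.

For infinite $T$ we need a replacement for the periodic measure. Its construction is the main step of the paper.

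**Lemma 2.** *For each gauge $\psi$ there is $d_0\in(0,1/5]$ with the following property. Let $I$ be a closed interval with $|I|\le d_0$, and let $1\le K\le1/|I|$. Then there are a probability measure $\mu$ on $I$ and numbers $0<B_1\le B_2$ such that*
$$N_{\operatorname{supp}\mu}(R)\le CK\psi(R)\log^8R,\qquad R\ge2, \tag{8}$$
*and, for every finite $(\psi,K)$-sparse set $S$ and all coefficients $c_u$,*
$$B_1\sum_{u\in S}|c_u|^2\le\int\Big|\sum_{u\in S}c_ue^{iu\omega}\Big|^2d\mu\le B_2\sum_{u\in S}|c_u|^2. \tag{9}$$

**Theorem 1.** *Let $W$ be a rate function and $\psi$ a gauge. There are distinct points $\omega_k\ne\pi$ converging to $\pi$, and numbers $p_k>0$ with $\sum p_k=1$, such that $E=\{\omega_k\}$ satisfies*
$$N_E(R)\le C\psi(R)\log^9R,\qquad R\ge2, \tag{10}$$
*and the following holds for the weight (4).*

*(i) The class $\mathcal X(w)$ is recoverable on every $\psi$-sparse set $T$.*

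*(ii) Every class bounded in the norm $\|\cdot\|_w$ is uniformly recoverable on every such $T$.*

*(iii) For each $j\ge1$ there are a finite list of kernels of the form (5) and an integer $L_j$ with the following property. If $T$ is $(\psi,j)$-sparse and $t\in T$, then the pattern $(t-T)\cap[-L_j,L_j]$ determines a kernel from the list for which*
$$|x(t)-\widehat x(t)|\le\|x\|_w/j\qquad\text{for all }x\in\mathcal X(w). \tag{11}$$

### On the necessary number of degeneracy points

A finite set $E$ with a power rate cannot serve any infinite $T$. Indeed, any $q|E|+1$ integers support a nonzero sequence whose Z-transform has zeros of order $q$ on $E$. The next theorem shows that, for power rates, only the logarithmic factor in (10) can be improved.

**Theorem 2.** *Let $\psi$ be a gauge and $q\ge1$ an integer. Let $E\subset\mathbb T$ be non-empty with*
$$N_E(R)=O\big(\psi(R)/\log^5R\big). \tag{12}$$
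*Then there are a $\psi$-sparse set $T$ and a nonzero $x\in\mathcal X_q(E)$ that vanishes outside $T$.*

No method, linear or not, can distinguish this $x$ from zero using the observations. If $E=\{\omega_k\}$ and $W(\theta)=O(|\theta|^{-q})$, then $x$ also belongs to $\mathcal X(w)$, whatever the numbers $p_k$.

**Corollary 1.** *Let $0<\beta<1$ and $\alpha>0$. Consider the non-empty sets $E$ such that $\mathcal X_\alpha(E)$ is recoverable on every $T$ with $n_T(R)=O(R^\beta)$. The minimum of their upper box dimensions is $\beta$. It is attained by a convergent sequence that does not depend on $\alpha$.*

## IV. An example

Take $W(\theta)=1/|\theta|$ and $\psi(R)=\sqrt R$. Theorem 1 gives a sequence $E$ of upper box dimension $1/2$. A window of length $R$ contains at most $\sqrt R+1$ squares. Hence, if $|X|\le{\rm const}\cdot\operatorname{dist}(\cdot,E)^\alpha$ for some $\alpha>0$, all the values $x(n^2)$ can be recovered from the remaining ones. The same $E$ serves the cubes, the powers of two, and all finite unions of shifts and reflections of these sets.

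The affected times need not be known for uniqueness. A union of two $\psi$-sparse sets is $\psi$-sparse. Therefore, at most one element of $\mathcal X(w)$ differs from a given record on a $\psi$-sparse set.

## V. Proofs

*Proof of Lemma 1.* We have
$$x(t)-(h\circ x)(t)=\int GXe^{i\omega t}dm,\qquad (h\circ x)(t)-\widehat x(t)=\sum_{u\in S}h(u)x(t-u).$$
Since $|G|\le\Lambda^{-1}\|g\|_\infty\,\mu*V$, this gives (6). Next, $a(u)=\Lambda^{-1}\int V(\theta)e^{iu\theta}dm$ satisfies $a(0)=1$ and $|a(u)|\le1$. The identity
$$h(u)=a(u)\Big(\delta_0(u)-\int ge^{iu\xi}d\mu\Big)$$
then gives (7). $\square$

For Lemma 2, we thin out Lebesgue measure one scale at a time, using (B). The difficulty is that a polynomial with sparse spectrum can be extremely small on $I$ compared with its coefficients. All errors must therefore be measured by its *local* energy. The next two lemmas do this.

Lemma 3 combines three known devices: reproducing filters built from projections [14], [15], trace counting as in [16], and convolutions of uniform distributions from the theory of lacunary series (cf. [10]).

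**Lemma 3.** *Let $S$ be a finite $(\psi,K)$-sparse set and let $l>0$. There is a bounded function $\varphi$ supported in $[-l,l]$ such that $\Phi(t)=\int\varphi(\theta)e^{it\theta}d\theta$ satisfies $0\le\Phi\le1$ on $\mathbb R$, $\Phi=1$ on $S$, and*
$$\int_b^{b+R}\Phi(t)\,dt\le CKl^{-1}\psi(R)\log R,\qquad b\in\mathbb R,\ R\ge2. \tag{13}$$

*Proof.* Consider the unit vectors $e_t(\theta)=l^{-1/2}e^{it\theta}$ in $L_2(0,l)$. For a unit vector $z$, the function $t\mapsto|\langle e_t,z\rangle|^2$ is the Fourier transform of a bounded function supported in $[-l,l]$, namely a multiple of an autocorrelation. By Plancherel's theorem, its integral is $2\pi/l$. Hence, for an orthogonal projection $P$ of rank $n$, the function $\|Pe_t\|^2$ is a transform of the same kind, with integral $2\pi n/l$.

Let $P$ project onto the span of $\{e_u\}_{u\in S}$, and put $\Phi(t)=\|Pe_t\|^2$. Only (13) remains to be checked.

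Let $S'=S\cap[b-R,b+2R]$ and $S''=S\setminus S'$, and let $P''$ project onto the span of $\{e_u\}_{u\in S''}$. Then $P'=P-P''$ is an orthogonal projection of rank at most $|S'|\le CK\psi(R)$, and
$$\Phi(t)=\|P'e_t\|^2+\|P''e_t\|^2.$$
The first term has integral at most $CK\psi(R)/l$.

Fix $t\in[b,b+R]$ and put $\delta=\sum_{u\in S''}2\pi/|u-t|$. Splitting the sum dyadically and using (2), we get $\delta\le CK\psi(R)R^{-1}\log R$. So it suffices to prove that $\|P''e_t\|^2\le\delta/l$. We may assume $0<\delta<l$.

Let $\zeta$ be the convolution of $\mathbf 1_{[0,l-\delta]}$ with the uniform distributions on $[0,2\pi/|u-t|]$, $u\in S''$. Then $\zeta$ is supported in $[0,l]$, $0\le\zeta\le1$, and $\int\zeta=l-\delta$. Also $\int\zeta(\theta)e^{i(t-u)\theta}d\theta=0$ for $u\in S''$, so $P''(\zeta e_t)=0$. Consequently,
$$\|P''e_t\|^2\le\|(1-\zeta)e_t\|^2\le l^{-1}\int_0^l(1-\zeta)\,d\theta=\delta/l.\qquad\square$$

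Fix a real smooth function $v$ supported in $[-1,1]$ with $\int v^2=1$. Put $v_R(\theta)=\sqrt R\,v(R\theta)$ and $\phi_R=v_R^2$. Thus $\phi_R$ is a probability density on $[-1/R,1/R]$. We write $\|F\|_\sigma^2=\int|F|^2d\sigma$.

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. Let $\sigma$ be a probability measure on a closed interval of length 1, let $R\ge2$, and let $0<\varepsilon,\eta\le c_0$. Then there is a probability measure $\nu$ on at most*
$$C\varepsilon^{-1}\eta^{-1}\log^2(1/\varepsilon)\log^3(R/\eta)$$
*points of $\operatorname{supp}\sigma$ such that*
$$\big|\|F\|^2_{\nu*\phi_R}-\|F\|^2_{\sigma*\phi_R}\big|\le\varepsilon\|F\|^2_{\sigma*\phi_R}+C(\eta Q+R^{-1})\|y\|_2^2 \tag{14}$$
*whenever $F(\omega)=\int\Phi(t)y(t)e^{it\omega}dt$, with $\Phi,y\in L_2(\mathbb R)$, $0\le\Phi\le1$ and $\sup_b\int_b^{b+R}\Phi\le Q$.*

*Proof.* We first find $\nu$ such that
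$$\big|\|U\|_\nu^2-\|U\|_\sigma^2\big|\le\varepsilon\|U\|_\sigma^2+C\eta\|c\|_1^2 \tag{15}$$
for all $U(\omega)=\int_{|t-a|\le R^2}c(t)e^{it\omega}dt$, where $a\in\mathbb R$ and $c\in L_1$. By translation and modulation, we may assume that $\sigma$ is carried by $[0,1]$ and that $a=0$.

Let $N=\lceil R^2/\eta\rceil$, and let $\xi_n\in\operatorname{supp}\sigma$ be the $n/N$-quantile of $\sigma$, $n=1,\dots,N$. The function $|U|^2$ has Lipschitz constant at most $2R^2\|c\|_1^2$. Hence its average over the points $\xi_n$ differs from $\|U\|_\sigma^2$ by at most $2\eta\|c\|_1^2$.

Cut $[-R^2,R^2]$ into $N$ equal intervals with midpoints $t_r$. Let $z_r$ be the integral of $c$ over the $r$th interval, and let $\mathbf M_{nr}=e^{it_r\xi_n}$. Then $\|z\|_1\le\|c\|_1$ and $|U(\xi_n)-(\mathbf Mz)_n|\le\eta\|c\|_1$. Now (B) gives (15), with $\nu$ the empirical measure of $\{\xi_n\}_{n\in D}$.

Next we decompose $F$ in frequency. Let $\widehat v_R$ be the unitary Fourier transform of $v_R$, and put
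$$F_a(\omega)=\frac1{\sqrt{2\pi}}\int F(\omega+\theta)v_R(\theta)e^{-ia\theta}d\theta=\int\Phi(t)y(t)\widehat v_R(a-t)e^{it\omega}dt .$$
By Plancherel's theorem, for any probability measure $\lambda$,
$$\int\|F_a\|_\lambda^2\,da=\|F\|^2_{\lambda*\phi_R}. \tag{16}$$

Let $\kappa(a)=\int\Phi(t)|y(t)\widehat v_R(a-t)|dt$, and let $\tau(a)$ be the part of this integral over $|t-a|>R^2$. Deleting these frequencies from $F_a$ changes $|F_a|^2$ by at most $2\kappa(a)\tau(a)$ at every point. Hence (15) implies
$$\big|\|F_a\|_\nu^2-\|F_a\|_\sigma^2\big|\le\varepsilon\|F_a\|_\sigma^2+C\eta\kappa(a)^2+6\kappa(a)\tau(a). \tag{17}$$

We have $|\widehat v_R(t)|\le CR^{-1/2}(1+|t|/R)^{-3}$. Therefore $\int\Phi(t)|\widehat v_R(a-t)|dt\le CQR^{-1/2}$, and the Cauchy–Schwarz inequality gives
$$\int\kappa^2da\le CQR^{-1/2}\|\widehat v_R\|_1\|y\|_2^2\le CQ\|y\|_2^2 .$$
Young's inequality gives $\|\kappa\|_2\le CR^{1/2}\|y\|_2$ and $\|\tau\|_2\le CR^{-3/2}\|y\|_2$, so $\int\kappa\tau\,da\le CR^{-1}\|y\|_2^2$. Integrating (17) in $a$ and using (16), we obtain (14). $\square$

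*Proof of Lemma 2.* Throughout, $f(\omega)=\sum_{u\in S}c_ue^{iu\omega}$, where $S$ is finite and $(\psi,K)$-sparse. For a closed interval $J$, let $nJ$ be the concentric interval $n$ times as long.

*Step 1: a measure for one subinterval.* Let $J$ have length $l\le|I|$. Put $\varepsilon_0=\min(c_0,10^{-4})$ and, for $k\ge1$,
$$R_k=2^k/l,\qquad\varepsilon_k=\varepsilon_0k^{-4/3},\qquad\eta_k=\frac{c_1\varepsilon_k}{K\psi(R_k)\log R_k}.$$
The constant $c_1\in(0,1]$ is chosen in Step 2.

Let $\sigma_0$ be the uniform distribution on $3J$. Given $\sigma_{k-1}$, apply Lemma 4 with $R_k,\varepsilon_k,\eta_k$ to obtain $\nu_k$, and put $\sigma_k=\nu_k*\phi_{R_k}$. Since $\sum1/R_k=l$, all these measures are carried by $5J$. They do not depend on $S$ or $f$. Let $\mu_J$ be a weak limit point of $\{\sigma_k\}$.

We have $k\le\log R_k$, $K\le R_k$ and $\psi(R_k)\le CR_k$. So the number of atoms of $\nu_k$ is at most
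$$CK\psi(R_k)\,k^{8/3}\log^2(2k)\log^4R_k\le CK\psi(R_k)\log^7R_k .$$
The support of $\mu_J$ lies within $2/R_k$ of these atoms. Choosing $k$ with $R\le R_k\le2R$, we get
$$N_{\operatorname{supp}\mu_J}(R)\le CK\psi(R)\log^7R,\qquad R\ge1/l. \tag{18}$$

*Step 2: a local energy estimate.* Take $\varphi,\Phi$ from Lemma 3. Write $f\mathbf 1_{7J}=\int y(t)e^{it\omega}dt$ in the $L_2$ sense, and put
$$Z=l^{-1}\int_{7J}|f|^2d\omega=2\pi l^{-1}\|y\|_2^2.$$
Since $\Phi=1$ on $S$, the function
$$F(\omega)=\int\varphi(\theta)(f\mathbf 1_{7J})(\omega+\theta)d\theta=\int\Phi(t)y(t)e^{it\omega}dt$$
equals $f$ on $5J$.

Lemma 4 applies to $F$ and to all its translates. By (13), the last term of (14) at stage $k$ is at most $C(c_1\varepsilon_k+l^22^{-k})Z$. We choose $c_1$ and $d_0$, depending only on $\psi$, so that this is at most $\varepsilon_kZ$ for all $k$.

Fix $n$, and for $0\le k\le n$ let
$$A_k=\int|f|^2\,d(\sigma_k*\phi_{R_{k+1}}*\dots*\phi_{R_n}).$$
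All these measures are carried by $5J$. Apply (14) to $F(\cdot+\theta)$ and average over $\theta$ with respect to $\phi_{R_{k+1}}*\dots*\phi_{R_n}$, taking $\theta=0$ if $k=n$. This gives
$$|A_k-A_{k-1}|\le\varepsilon_k(A_{k-1}+Z),\qquad 1\le k\le n.$$

The measure defining $A_0$ has density at most $1/(3l)$, with equality on $J$. Hence
$$(3l)^{-1}\int_J|f|^2d\omega\le A_0\le Z/3.$$
Since $\sum_{k\ge1}\varepsilon_k\le4\varepsilon_0$, we obtain $A_k+Z\le\frac43e^{4\varepsilon_0}Z\le2Z$, and then $|A_n-A_0|\le8\varepsilon_0Z$. Passing to the weak limit,
$$\frac13\int_J|f|^2d\omega-8\varepsilon_0\int_{7J}|f|^2d\omega\le|J|\,\|f\|^2_{\mu_J}\le\int_{7J}|f|^2d\omega. \tag{19}$$

*Step 3: absorbing the errors.* Identify $I$ with $[0,d]$. Cut each interval $[2^{-n-1}d,2^{-n}d]$, $n\ge1$, into eight equal parts, and partition the right half of $I$ symmetrically.

For each resulting interval $J$ we have $7J\subset I$, and the distance from any point of $7J$ to $\partial I$ is between $5|J|$ and $19|J|$. There are 16 intervals of each length. Hence a point belongs to at most 32 of the intervals $7J$.

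Put $\mu=d^{-1}\sum_J|J|\mu_J$. Summing (19), we get
$$\frac16\int_I|f|^2d\omega\le d\,\|f\|_\mu^2\le32\int_I|f|^2d\omega. \tag{20}$$
At most $16\log R$ intervals $J$ have length at least $1/R$, and (18) applies to them. The other measures $\mu_J$ are supported within $19/R$ of $\partial I$. This proves (8).

*Step 4: passing to the coefficients.* The upper bound in (9) follows from (20) and Parseval's identity. For the lower bound we need (A) with a constant independent of $S$.

Enumerate the non-empty finite $(\psi,K)$-sparse sets as $S_1,S_2,\dots$. Place integer translates of them from left to right, leaving a gap longer than $(|S_1|+\dots+|S_n|)^2$ after the $n$th. Their union $L$ satisfies
$$n_L(R)\le K\psi(R)+\sqrt R=o(R).$$
Translating $S$ does not change $|f|$. Thus (A), applied to $L$, and (20) give the lower bound. $\square$

*Proof of Theorem 1.* Let $d_j=d_02^{-j^2}$ and $I_j=[\pi-2d_j,\pi-d_j]$ for $j\ge1$. These intervals are disjoint. Let $\mu_j$ be given by Lemma 2 for $I=I_j$ and $K=j$.

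*The kernels.* Let $\mathcal S_j$ be the family of all $(\psi,j)$-sparse sets containing $0$. It is a compact subset of $\{0,1\}^{\mathbb Z}$. For $S\in\mathcal S_j$, the matrix
$$\Gamma_{uu'}=\int e^{i(u-u')\xi}d\mu_j(\xi),\qquad u,u'\in S,$$
is bounded and invertible on $\ell_2(S)$, by (9). Truncating $\Gamma^{-1}\delta_0$, we find a finitely supported $c$ with $\|\Gamma c-\delta_0\|_{\ell_2(S)}<1/j$. Put
$$g(\xi)=\sum_{u\in S}c_ue^{-iu\xi},$$
so that $\int ge^{iu\xi}d\mu_j=(\Gamma c)_u$ for $u\in S$.

Since $W$ is not integrable, cutting it off near $0$ gives a continuous $V$ with
$$0\le V\le W,\qquad\Lambda=\int V\,dm>2^{j+1}j\|g\|_\infty. \tag{21}$$
Let $h$ be the kernel (5) built from $\mu_j,g,V$. By (7), $\|h\|_{\ell_2(S)}<1/j$.

Since $h\in\ell_2$, we also have $\|h\|_{\ell_2(S')}<1/j$ for every $S'$ that agrees with $S$ on a sufficiently long window $[-L,L]$. By compactness, finitely many of these neighbourhoods cover $\mathcal S_j$. Their kernels form the list in (iii), and $L_j$ is the largest of the corresponding numbers $L$.

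*The points.* The finitely many functions $V$ in the $j$th list are uniformly continuous. Cut $I_j$ into short cells, and move the $\mu_j$-mass of each cell to a point of $\operatorname{supp}\mu_j$ in that cell. If the cells are short enough, the resulting finitely supported probability measure $\lambda_j$ satisfies
$$\mu_j*V\le\lambda_j*V+\inf W\le2\,\lambda_j*W \tag{22}$$
for all these $V$.

Let $\omega_k$ and $p_k$ be the atoms and masses of $\sum_j2^{-j}\lambda_j$. Then $\omega_k\to\pi$ and $w=\sum_j2^{-j}\lambda_j*W$.

The intervals $I_j$ with $d_j<1/R$ lie within $2/R$ of $\pi$. The other indices satisfy $j^2\le\log R$, so their sum is at most $\log R$. Summing (8) over these indices proves (10).

*The error.* Let $T$ be $(\psi,j)$-sparse and $t\in T$. Then $S=t-T\in\mathcal S_j$, and $S\cap[-L_j,L_j]$ determines a kernel in the list with $\|h\|_{\ell_2(S)}<1/j$. By (21) and (22),
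$$\Lambda^{-1}\|g\|_\infty\,\mu_j*V\le j^{-1}2^{-j}\lambda_j*W\le w/j .$$
Now (6) gives (11), which proves (iii). A $\psi$-sparse set is $(\psi,j)$-sparse for all large $j$, so (i) and (ii) follow. $\square$

*Proof of Theorem 2.* We thin out the exponentials at random so that they still span all derivatives up to order $q$ on $E$. Random thinning of a resolution of the identity goes back to Rudelson [17]. In this proof, constants may also depend on $E$ and $q$.

Let $r=q+2$, and let $\mathcal H$ be the Sobolev space on $\mathbb T$ with the orthonormal basis
$$u_t(\omega)=(1+|t|)^{-r}e^{-it\omega},\qquad t\in\mathbb Z.$$
Its norm is equivalent to $\|Y\|_{L_2}+\|Y^{(r)}\|_{L_2}$. Let $\mathcal N$ be the closure of the smooth functions that vanish near the closure of $E$. Let $P$ be the orthogonal projection onto $\mathcal N^\perp$, and put $y_t=Pu_t$. Then $\sum_ty_t\otimes y_t=P$, where $(y\otimes y)z=\langle z,y\rangle y$.

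Let $J_k=\{t\in\mathbb Z:2^k\le|t|<2^{k+1}\}$. Take a smooth cutoff $\chi$ that equals 1 within distance $2^{-k}$ of $E$, vanishes beyond distance $3\cdot2^{-k}$, and satisfies $|\chi^{(n)}|\le C2^{kn}$ for $n\le r$. Then $u_t-\chi u_t\in\mathcal N$. By the Leibniz rule,
$$\|y_t\|^2\le\|\chi u_t\|^2\le C\,m(\operatorname{supp}\chi)\le C2^{-k}N_E(2^k),\qquad t\in J_k. \tag{23}$$

*Selection.* Let $b_k$ be the largest power of two not exceeding $2^k/(k^4N_E(2^k))$. By (2) and (12), $b_k\to\infty$. For large $k$, split $J_k$ into runs of $b_k$ consecutive integers. Choose one point from each run, uniformly and independently, and let $T_k$ be the set of chosen points.

By (23), the positive operators $b_k\,y_t\otimes y_t$, $t\in T_k$, have norm at most $Ck^{-4}$. Their expectations add up to $\sum_{J_k}y_t\otimes y_t\le P$. They act on a fixed space of dimension at most $2^{k+1}$. After centring, (C) therefore applies with $L=v=Ck^{-4}$ and $s=k^{-5/4}$. The resulting probability bound is $2^{k+2}\exp(-k^{3/2}/C)$, which is less than 1 for large $k$. So for $k\ge k_0$ we can fix $T_k$ with
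$$\Big\|\sum_{t\in T_k}b_k\,y_t\otimes y_t-\sum_{t\in J_k}y_t\otimes y_t\Big\|\le k^{-5/4}.$$

Take $k_0$ so large that $\sum_{k\ge k_0}k^{-5/4}\le1/2$, and let
$$T'=\{|t|<2^{k_0}\}\cup\bigcup_{k\ge k_0}T_k.$$
Put $\rho_t=1$ for $|t|<2^{k_0}$ and $\rho_t=b_k$ for $t\in T_k$. Then $\Pi=\sum_{T'}\rho_t\,y_t\otimes y_t$ satisfies $\|\Pi-P\|\le1/2$, so $\Pi$ is invertible on $\mathcal N^\perp$.

*The sequence.* Since $b_k\to\infty$, there is an integer $t_0\notin T'$. Let $z=\Pi^{-1}y_{t_0}$ and $a_t=\rho_t\langle z,y_t\rangle$. Then
$$y_{t_0}=\sum_{T'}a_ty_t,\qquad\sum_{T'}|a_t|^2/\rho_t=\langle\Pi z,z\rangle<\infty. \tag{24}$$
Since $\rho_t\le1+|t|$, the Cauchy–Schwarz inequality gives $\sum|a_t|(1+|t|)^{-2}<\infty$. Hence the series
$$X=u_{t_0}-\sum_{T'}a_tu_t$$
converges in $C^q(\mathbb T)$.

For $\xi\in E$ and $n\le q$, the functional $Y\mapsto Y^{(n)}(\xi)$ is continuous on $\mathcal H$ and vanishes on $\mathcal N$. It therefore takes the same value at $u_t$ and at $y_t$. By (24), $X^{(n)}(\xi)=0$. Taylor's formula now shows that $x=\mathcal Z^{-1}X$ belongs to $\mathcal X_q(E)$. It is supported in $T=T'\cup\{t_0\}$, and $x(t_0)\ne0$.

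*Sparsity.* Consider a window of length $R$. The sets $T_k$ with $2^k\le R$ contain in total at most
$$\sum_{2^k\le R}4k^4N_E(2^k)\le CN_E(R)\log^5R\le C\psi(R)$$
points. The window meets at most two sets $J_k$ with $2^k>R$. By (2) and (12), each of them contributes at most
$$R/b_k+2\le CR\,2^{-k}\psi(2^k)+2\le C\psi(R)$$
chosen points. The rest of $T$ is a fixed finite set. Thus $T$ is $\psi$-sparse. $\square$

*Proof of Corollary 1.* Let $\psi(R)=R^\beta$. If $E$ has upper box dimension less than $\beta$, then (12) holds, and Theorem 2 with $q\ge\alpha$ excludes recovery. Conversely, Theorem 1 with $W(\theta)=1/|\theta|$, together with Example 2, gives one sequence $E$ that serves all $\alpha>0$. By (10), its upper box dimension is at most $\beta$. $\square$

## VI. On robustness with respect to noise and truncation

The $j$th list in Theorem 1(iii) is finite. Let $\gamma_j$ be the largest $\ell_2$-norm of its kernels. Enlarge $L_j$ so that each of them has $\ell_2$-norm at most $1/j$ outside $[-L_j,L_j]$.

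Suppose that $T$ is $(\psi,j)$-sparse and that we observe $x+\eta$ outside $T$, where $x\in\mathcal X(w)$ and $\eta$ is an arbitrary noise. Let $\widetilde x(t)$ be the sum (3) computed from the noisy observations with $|s-t|\le L_j$ only. By (11) and the Cauchy–Schwarz inequality,
$$|x(t)-\widetilde x(t)|\le\frac2j\|x\|_w+\gamma_j\Big(\sum_{|s-t|\le L_j}|\eta(s)|^2\Big)^{1/2},\qquad t\in T.$$

Thus, on a class bounded in $\|\cdot\|_w$, any prescribed accuracy is reached with a finite window and tolerates sufficiently small bounded noise. The window and the tolerance are the same for all missing times and for all sets with a given sparsity constant. We do not estimate the growth of $L_j$ and $\gamma_j$.

## VII. Discussion and open questions

The pathwise theory differs from the stochastic one more than the finite case suggests. Let $\psi(R)=R^\beta$ with $0<\beta<1$, and let $E$ be given by Theorem 1 for $W(\theta)=1/|\theta|$. Put $\phi(\omega)=\operatorname{dist}(\omega,E)^{2\alpha}$ with $0<2\alpha<1-\beta$. By (10), $1/\phi$ is integrable. By (1), not even one value of a Gaussian sequence with spectral density $\phi$ can be restored exactly. Yet every square-summable sequence with $|X|^2\le\phi$ is recoverable on every set $T$ with $n_T(R)=O(R^\beta)$.

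Several questions remain open. The critical dimension is exact, but the covering bounds (10) and (12) differ by a factor $\log^{14}R$. The points in Theorem 1 come from the random selection behind (B), and an explicit sequence of comparable size would be useful. Finally, the bound (11) involves $\|x\|_{\ell_2}$, which is not needed for a finite block; we do not know whether it can be removed for infinite sets.
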